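# NO CHOICE OF BOUNDED DISPLACEMENT STEPS LOWERS THE EXPONENT OF KARMARKAR'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmarkar's projective algorithm halves the objective of a linear program with $n$ variables in $O(n)$ iterations. We ask how much can be gained by choosing its displacement steps well. For every large $n$, we construct one program on which every sequence of steps within the inscribed ball needs $\Omega(n/\log^2 n)$ iterations to halve the objective. The steps may vary and may be chosen with full knowledge of the program.

More generally, we prove a lower bound $n/(R^C\log^2 n)$, with $C$ an absolute constant, under two restrictions: each step multiplies the coordinates of the transformed simplex by at most $R\ge2$, and the estimate of the optimal value is in error by at most $R$ times the current gap. This also covers a family of modified potential functions.

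**MSC 2020.** 90C05, 90C51, 90C60.

**Keywords.** Linear programming, Karmarkar's algorithm, displacement step, potential function, lower bound.

## 1. INTRODUCTION

Karmarkar's algorithm [8] reduces the objective by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations, using the displacement step $1/4$. Schrijver [14] obtained a better constant with the step $1/(1+nr)$, where $r=1/\sqrt{n(n-1)}$. Benterki and Bouafia [5] enlarged this step, gained a term of lower order, and suggested that another analytical form of the potential function might give more. Path-following methods [13], primal-dual potential reduction [16] and modified projective methods [7] replace the factor $n$ by $\sqrt n$. It is natural to ask whether good steps alone can achieve this, or at least achieve some exponent smaller than $1$.

The known negative results leave this question open. Anstreicher [2] and McDiarmid [10] showed that one iteration may decrease the potential by only about $0.72$, whatever its step. Anstreicher [3] gave programs on which exact line search takes $\Theta(\log(n/\varepsilon))$ iterations. The closest result is due to Powell [12], whose polygon with $n$ sides can require about $n/20$ iterations. Each of these results concerns one iteration or one prescribed rule. None excludes a rule that sacrifices progress now in order to move faster later. Lower bounds for whole classes of methods are known in other settings: $\Omega(n^{1/3})$ for long-step primal-dual methods [15], and geometric bounds for methods that follow the central path [1, 6].

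We prove that, for bounded steps, the exponent is $1$. On a single program with a two-dimensional feasible set, all sequences of bounded steps need $\Omega(n/\log^2 n)$ iterations to halve the objective. The same holds when the optimal value is replaced by estimates of bounded relative error, or when the barrier term of the potential is given any bounded weight.

We borrow three ideas. Bayer and Lagarias [4] interpreted the algorithm as Newton's method on an unbounded polyhedron. Powell [12] used tangents to a conic; see also Muramatsu [11] for the jamming of affine scaling on a curved boundary. Repeated constraints were used to steer a trajectory in [6, 13]. Our new ingredients are a polygon whose sides occur at all scales, arranged along a Cantor set, and a bound on the total variation of the distance to the boundary that holds for all bounded steps.

Section 2 defines the class of algorithms. Section 3 constructs the program and proves the lower bound. Section 4 gives the consequences for steps and potential functions, and Section 5 concludes.

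## 2. THE LINEAR PROGRAMMING PROBLEM AND ITS ADMISSIBLE STEPS

Let $e=(1,\dots,1)^\top\in\mathbb R^n$. We consider Karmarkar's reduced form

$$(PK)\qquad \min\{c^\top x:\ Ax=0,\ e^\top x=1,\ x\ge0\}=0,$$

where $A$ has full row rank, $x^0=e/n$ is feasible, and $c^\top x^0>0$. Arithmetic is exact.

### 2.1. The projective iteration

Let $x^k>0$ be feasible and let $D_k=\operatorname{diag}(x^k)$. Choose an estimate $z_k$ of the optimal value and a displacement step $\alpha_k>0$. Let $P_k$, assumed nonzero, be the orthogonal projection of $D_k(c-z_ke)$ on $\{y:AD_ky=0,\ e^\top y=0\}$. Set

$$y^k=\frac en-\alpha_k r\frac{P_k}{\|P_k\|},\qquad x^{k+1}=\frac{D_ky^k}{e^\top D_ky^k}.$$

Karmarkar's algorithm is the case $z_k=0$.

**Definition 1.** Let $R\ge2$ be an integer. A sequence generated in this way from $x^0=e/n$ is *$R$-admissible* if, for all $k$ and $i$,

$$|z_k|\le R\,c^\top x^k,\qquad 0<y_i^k\le R/n .$$

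Nothing is assumed about how $\alpha_k$ and $z_k$ are found, and no potential is required to decrease.

**Remark 2.** A unit vector orthogonal to $e$ has coordinates of modulus at most $\sqrt{(n-1)/n}$. Hence $|y_i^k-1/n|\le\alpha_k/n$. The condition on $y^k$ therefore holds with $R=2$ for all steps $0<\alpha_k<1$, including those of [5, 8, 14]. For general $R$, it holds for all steps $\alpha_k\le R-1$ that keep $y^k$ positive. □

### 2.2. Convergence with a short step

**Theorem 3** ([14]; see also [5]). *If $z_k=0$ and $\alpha_k=1/(1+nr)$, each iteration decreases $n\log c^\top x-\sum_i\log x_i$ by at least $1-\log2$. Consequently,*

$$c^\top x^k\le \exp\big(-k(1-\log 2)/n\big)\,c^\top x^0 .$$

**Remark 4.** The following computation motivates the construction but is not used in the proofs. Apply Newton's method, with any step lengths, to $-nu-\log\delta$, where $\delta=v-u^2$. A step that increases $u$ by $q$ changes $\delta$ by exactly $2q/n-q^2$. Moving a unit distance from depth $\delta=1/n$ thus forces $\sum q^2\le3/n$, which takes at least $n/3$ steps.

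A polygon imitates this parabola at depth $\delta$ when its sides have length about $\sqrt\delta$. Since the steps can change the depth, we shall provide sides of all lengths. □

## 3. A LOWER BOUND FOR ALL ADMISSIBLE STEPS

The constants in $O(\cdot)$ are absolute. In particular, they do not depend on the sufficiently small absolute rational constant $c_0>0$ in the following definitions:

$$\beta=\frac{c_0}{R^2},\quad \lambda=\frac{\beta}{32R},\quad H=\frac{500}{\lambda},\quad G=12RH,\quad K=\frac{10^4G}{\beta},\quad \Lambda=\lceil2\log_2n\rceil .$$

The numbers $1/\beta,1/\lambda,H,G,K$ are bounded by a fixed power of $R$, and $K\ge10^4/\beta^2$. We assume throughout that

$$n>(K\Lambda)^2/\lambda. \tag{3.1}$$

### 3.1. Construction of the program

The interval $[0,\lambda]$ forms generation $0$. From each interval $Q$ of generation $j$, remove the open middle interval $I_Q$ of length $|Q|/\Lambda$. The two remaining intervals are the children of $Q$ and belong to generation $j+1$. The intervals of generation $j$ have length

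$$\lambda_j=\lambda\,2^{-j}(1-1/\Lambda)^j .$$

Stop at the first $J$ with $\lambda_J\le(K\Lambda)^2/n$. Then $1\le J\le\Lambda/2$ and $\lambda_j\le3\lambda_{j+1}$. The intervals of generation $J$ have total length $\lambda(1-1/\Lambda)^J\ge\lambda/2$.

For $Q$ of generation $j<J$, divide $I_Q$ into $\lceil\sqrt{n\lambda_j}/\Lambda\rceil$ equal pieces. Their length $\theta_j$ satisfies

$$\tfrac12\sqrt{\lambda_j/n}\le\theta_j\le\sqrt{\lambda_j/n},\qquad \theta_j\le|I_Q|/K. \tag{3.2}$$

Let $T$ consist of $0$, $\lambda$ and the endpoints of all pieces. All the $\theta_j$, and also $\lambda_J$, are at least

$$\theta=K\Lambda/(2n).$$

Distinct points of $T$ are therefore at least $\theta$ apart, and $m=|T|\le2\lambda/\theta\le n/K$.

Let $s_1,\dots,s_n$ be the following linear forms in $\xi=(u,v,w)$:

- the $m$ forms $s_t=v-2tu+t^2w$, for $t\in T$;
- $W=n-m-1$ copies of $w+u$;
- the form $s_n=w$.

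Sums over $i$ involve all $n$ forms, and sums over $t$ involve only the first group. Since $0\in T$, there is a rational $v_0>0$ with

$$n\le\kappa_0:=\sum_t\frac1{v_0+t^2}\le2n .$$

Put $\xi^0=(0,v_0,1)$, $X(\xi)=\big(s_i(\xi)/s_i(\xi^0)\big)_{i}$ and $\ell(\xi)=e^\top X(\xi)$. Let $A$ be a rational matrix of full row rank with kernel $X(\mathbb R^3)$, and let $c^\top x=x_n$.

This is a program $(PK)$, because $X(\xi^0)=e$, and $X(0,1,0)$ is nonnegative, nonzero and has last coordinate $0$. Its positive feasible points are $x=X(u,v,1)/\ell(u,v,1)$, where $(u,v)$ ranges over the open polygon

$$\Omega=\{(u,v):\ u>-1,\ \ v-2tu+t^2>0\ \text{ for all }t\in T\}.$$

We identify $x$ with $(u,v)$ and with $\xi=(u,v,1)$. Then $c^\top x=1/\ell(\xi)$, so halving the objective means reaching $\ell(\xi)\ge2n$.

### 3.2. Geometry of the polygon

At a point of $\Omega$, put $\delta=v-u^2$, $d_t=|t-u|$ and $d=d(u)=\min_t d_t$. Then $s_t=\delta+d_t^2$ and $\delta>-d^2$. Let $t_*$ be a point of $T$ nearest to $u$, so that $s_*=s_{t_*}$ is the smallest $s_t$. Define

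$$\kappa=\sum_t\frac1{s_t},\qquad \rho=\frac n\kappa,\qquad B=\sum_t\frac{d_t}{s_t},\qquad \Sigma_l=\sum_t\frac{d_t^{\,l}}{s_t^2}\quad(l=0,1,2).$$

The number $\rho$ is our measure of the distance to the boundary. The point is *regular* if $B\le\beta n$, and *singular* otherwise. The *neighbours* of $u$ are the largest $t\le u$ and the smallest $t>u$ in $T$, when they exist. We write $\sum'$ for a sum over the other points of $T$.

**Lemma 5.**

a) *At every point, $\sum' d_t/s_t\le4n/K$.*

b) *At a singular point, $\rho\le ns_*\le8d/\beta$.*

c) *At a regular point, $\kappa^2\Sigma_2\le25\beta^2n^2\Sigma_0$ and $\kappa\Sigma_1\le5\beta n\Sigma_0$.*

*Proof.* **a)** Let $t'$ be the neighbour on the same side of $u$ as $t$. Then

$$s_t>s_t-s_{t'}=d_t^2-d_{t'}^2\ge d_t|t-t'|.$$

The sum is therefore at most $2(1+\log n)/\theta\le4n/K$.

**b)** By a), some neighbour $t$ has $d_t/s_t>\beta n/4$. Since $s_t>d_t^2-d^2\ge d_t(d_t-d)$, we obtain $d_t-d<4/(\beta n)\le\theta/3$. If $t\ne t_*$, then $d_t+d\ge\theta$, and so $d_t\le2d$. This also holds if $t=t_*$. Thus $s_*\le s_t\le8d/(\beta n)$. Finally, $\kappa\ge1/s_*$.

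**c)** Let $\eta=2\beta n/\kappa$. The points with $d_t>\eta$ contribute at most $B/\eta\le\kappa/2$ to $\kappa$. There are at most $1+2\eta/\theta$ other points. Hence $d\le\eta$, and the Cauchy–Schwarz inequality gives

$$\kappa^2\le4(1+2\eta/\theta)\Sigma_0 .$$

If $d_t>2\eta$, then $s_t>d_t^2-\eta^2\ge\eta d_t$, so $d_t/s_t\le\min(\beta n,1/\eta)$. Consequently,

$$\Sigma_2\le4\eta^2\Sigma_0+\beta n\min(\beta n,1/\eta).$$

As $2/\theta\le\beta n$, it follows that

$$\kappa^2\Sigma_2/\Sigma_0\le16\beta^2n^2+4\beta n(\beta n+2/\theta)\le25\beta^2n^2 .$$

The second inequality follows from $\Sigma_1^2\le\Sigma_0\Sigma_2$. □

**Lemma 6.** *Let $(u,v)\in\Omega$ satisfy $\rho\le G\lambda_j$, and let $Q$ be an interval of generation $j$.*

a) *If $j=J$ and $u\in Q$, then $|\delta|\le\lambda_J^2$.*

b) *If $j<J$ and $u$ lies in the middle third of $I_Q$, then $|\delta|\le(48G\theta_j)^2$.*

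*Proof.* The lower bounds on $\delta$ follow from $\delta>-d^2$. For the upper bounds, consider points of $T$ that are at least $\eta$ apart, and suppose $\delta\ge\eta^2$. Comparison with an integral shows that they contribute to $\kappa$ at most

$$\frac2\delta+\frac{\pi}{\eta\sqrt\delta}\le\frac6{\eta\sqrt\delta}. \tag{3.3}$$

**a)** We may assume $\delta\ge\theta^2$. By (3.3) and $\kappa\ge n/(G\lambda_J)$,

$$\sqrt\delta\le\frac{6G\lambda_J}{n\theta}=\frac{12G\lambda_J}{K\Lambda}\le\lambda_J .$$

**b)** We may assume $\delta\ge\theta_j^2$. A point $t$ outside the closure of $I_Q$ has $s_t>d_t^2-d^2\ge d_t^2/2$. These points contribute to $\kappa$ at most

$$4\sum_{l\ge1}\Big(\frac{|I_Q|}3+l\theta\Big)^{-2}\le\frac{12}{\theta|I_Q|}=\frac{24n}{K\lambda_j}\le\frac n{2G\lambda_j}.$$

The remaining points thus contribute at least $n/(2G\lambda_j)$. By (3.3) and (3.2), $\sqrt\delta\le12G\lambda_j/(n\theta_j)\le48G\theta_j$. □

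### 3.3. Analysis of one iteration

We work in the zone

$$\mathcal Z=\{(u,v)\in\Omega:\ |u|\le\lambda,\ \rho\le4\}.$$

The starting point has $\rho\le1$ and $d=0$. It lies in $\mathcal Z$ and is regular by Lemma 5 b). Let $B_0\le\beta n$ be its value of $B$. Then

$$\ell(u',v',0)=\kappa_0v'+(W-2B_0)u' .$$

In $\mathcal Z$ we have $0<v\le s_*+\lambda^2\le m/\kappa+\lambda^2=O(\beta)$. Hence

$$\ell(\xi)=n(1+O(\beta))\ \text{ on }\mathcal Z,\qquad \ell(1,2\tau,0)=n(1+O(\beta))\ \text{ for }|\tau|\le\lambda. \tag{3.4}$$

In particular, the objective is not halved in $\mathcal Z$.

In Lemmas 7–9, we consider one $R$-admissible iteration from $\xi\in\mathcal Z$ to a point $\xi^+$ with $u^+\le\lambda$. A superscript $+$ marks values at $\xi^+$, and $\Delta$ marks increments. Put

$$q=\Delta u,\qquad \gamma_i=\frac{\Delta s_i}{s_i},\qquad \zeta=\frac{z_k}{c^\top x^k}\in[-R,R].$$

A bar denotes the mean of $n$ coordinates. For a direction $\xi'=(u',v',0)$, let $g_i=s_i(\xi')/s_i(\xi)$ and define the linear form

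$$\varphi(\xi')=\zeta\,\frac{\ell(\xi')}{\ell(\xi)}+(1-\zeta)\bar g .$$

**Lemma 7.** *We have $s_t^+\le4Rs_t$ for all $t\in T$. Moreover, there is $\chi>0$ such that*

$$\sum_i(\gamma_i-\bar\gamma)g_i=\chi\,\varphi(\xi')\quad\text{for all }\xi'=(u',v',0). \tag{3.5}$$

*In particular, $\varphi(\Delta\xi)>0$.*

*Proof.* The vector $y^k$ is proportional to $D_k^{-1}x^{k+1}$. Therefore

$$ny_i^k=\frac{1+\gamma_i}{1+\bar\gamma},$$

and $1+\gamma_t\le R(1+\bar\gamma)$. The other forms satisfy $1+\gamma_i\le(1+\lambda)/(1-\lambda)\le2$. Averaging and using $mR\le n/2$ gives $1+\bar\gamma\le4$. This proves the first claim.

The same formula shows that $\gamma-\bar\gamma e$ is a positive multiple of $-P_k$. The vector $g-\bar ge$ belongs to the subspace on which we project. Also $g_n=0$ and $(x^k)^\top g=\ell(\xi')/\ell(\xi)$. Thus

$$-P_k^\top g=-(c-z_ke)^\top D_k(g-\bar ge)=(c^\top x^k)\,\varphi(\xi').$$

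This proves (3.5). For $\xi'=\Delta\xi$, its left side is $\sum_i(\gamma_i-\bar\gamma)^2>0$. □

**Lemma 8.** *If $\xi$ is singular, then $q\ge-C_0R^2/n$, where $C_0$ is an absolute constant.*

*Proof.* Write $\Delta\xi=\Delta s_*\,(0,1,0)+q\,(1,2t_*,0)$. We have $|\Delta s_*|\le4Rs_*$. Since $d\le\lambda$, Lemma 5 gives

$$s_*\le\frac1n,\qquad s_*{\sum}'\frac1{s_t}\le\frac8{\beta n}{\sum}'\frac{d_t}{s_t}\le1 .$$

The neighbours contribute at most $8R$ to $\sum_t|\gamma_t|$. For the other points, $|\Delta s_t|\le4Rs_*+4d_t|q|$. Hence $\sum_t|\gamma_t|=O(R+\beta n|q|)$.

Together with (3.4), this shows that both $\bar\gamma$ and $\ell(\Delta\xi)/\ell(\xi)$ equal $q(1+O(\beta))+O(R/n)$. Therefore

$$0<\varphi(\Delta\xi)=q(1+O(R\beta))+O(R^2/n). \qquad\square$$

The next lemma is the polygonal counterpart of the identity in Remark 4. Put

$$p=\frac1\kappa\sum_t\frac t{s_t},\qquad V=\frac1\kappa\sum_t\frac{\gamma_t^2}{s_t^+},\qquad Y=\max\Big\{|\Delta\rho|,\ \frac\rho2\min(1,V)\Big\}.$$

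**Lemma 9.** *There is $M\in(0,1/\beta]$, depending only on $R$, such that if $\xi$ is regular, then $q>0$ and*

$$Y\le M(\Delta p+q)-2\Delta\rho .$$

*Proof.* Write $\Delta\xi=\nu\,(0,1,0)+q\,(1,2u,0)$, so that $\gamma_t=(\nu+2(u-t)q)/s_t$. Put

$$h=\frac1\kappa\sum_t\frac{\gamma_t}{s_t},\qquad F=2\sum_t\frac{(u-t)\gamma_t}{s_t},\qquad \mu=\frac{\kappa^2}{\Sigma_0}\le m\le\beta^2n .$$

*Step 1: the equations of the direction.* Regularity gives

$$\Big|\sum_t\gamma_t\Big|\le\kappa|\nu|+2\beta n|q|, \tag{3.6}$$

so $n|\bar\gamma|=O(n|q|+\kappa|\nu|)$. From (3.4), $\kappa\ge n/4$ and $B\le\beta n$, we get

$$\varphi(0,1,0)=O(R\kappa/n),\qquad \varphi(1,2u,0)=1+O(R\beta). \tag{3.7}$$

For these two directions, (3.5) gives

$$h=\bar\gamma+O(R\chi/n),\qquad \chi=O(|F|+n|q|+n|\bar\gamma|).$$

Thus

$$n|h|\le O(R)\big(|F|+n|q|+\kappa|\nu|\big). \tag{3.8}$$

*Step 2: the displacement is nearly tangent to the parabola.* We have

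$$\kappa h=\nu\Sigma_0+2q\sum_t\frac{u-t}{s_t^2},\qquad |F|\le2|\nu|\Sigma_1+4|q|\Sigma_2 .$$

By Lemma 5 c),

$$\kappa|\nu|\le\mu|h|+10\beta n|q|,\qquad \mu|F|\le10\beta n\kappa|\nu|+100\beta^2n^2|q| .$$

Multiplying (3.8) by $\mu/n$ now gives $\mu|h|\le O(R\beta)(\kappa|\nu|+\beta n|q|)$. Since $R\beta$ is small, we conclude, using also (3.6), that

$$\kappa|\nu|=O(\beta n|q|),\qquad \sum_t\gamma_t=O(\beta n|q|). \tag{3.9}$$

By (3.7), $0<\varphi(\Delta\xi)=q(1+O(R\beta))$. Hence $q>0$.

Next, $\sum_t\gamma_t^2=\nu\kappa h+qF$, so $|F|\le q^{-1}\sum_t\gamma_t^2+O(\beta n|h|)$. Substituting in (3.8) and absorbing the term in $|h|$ yields

$$n|h|\le O(R)\Big(\frac1q\sum_t\gamma_t^2+nq\Big). \tag{3.10}$$

*Step 3: comparison with the advance of $p$.* Since $\Delta s_t=\Delta v-2tq$,

$$\sum_t\gamma_t=\kappa(\Delta v-2pq),\qquad \sum_t\frac{\gamma_t}{1+\gamma_t}=\kappa^+(\Delta v-2p^+q).$$

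Eliminating $\Delta v$ and using (3.9), we obtain

$$0\le\frac1{q\kappa^+}\sum_t\frac{\gamma_t^2}{1+\gamma_t}=2\Delta p+\frac{\Delta\rho}{nq}\sum_t\gamma_t\le2\big(\Delta p+C_1\beta|\Delta\rho|\big)$$

for an absolute constant $C_1$. Divide (3.10) by $\kappa^+$, and use $1+\gamma_t\le4R$ and $\rho^+\le4R\rho\le16R$. For an absolute constant $C_2$, this gives

$$\rho^+|h|\le C_2R^2\big(\Delta p+C_1\beta|\Delta\rho|+q\big). \tag{3.11}$$

*Step 4: the change of $\rho$.* Summing the identity $1/s_t^+=(1-\gamma_t)/s_t+\gamma_t^2/s_t^+$ gives $\kappa^+=\kappa(1-h+V)$. Equivalently,

$$\Delta\rho=\rho^+(h-V).$$

Let $Y'=\rho^+(|h|+V)$. Then $|\Delta\rho|\le Y'\le2\rho^+|h|-\Delta\rho$. If $\rho^+\le\rho/2$, then $Y'\ge\rho/2$; otherwise $Y'\ge\rho V/2$. Hence $Y\le Y'$.

Set $M=4C_2R^2$, and take $c_0$ so small that $M\beta\le1$ and $MC_1\beta\le1$. By (3.11),

$$Y'\le\tfrac12M(\Delta p+q)+\tfrac12Y'-\Delta\rho ,$$

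which proves the lemma. □

### 3.4. Analysis of a sequence of iterations

A subscript $k$ now refers to the point $x^k$, or to the step from $x^k$ to $x^{k+1}$.

**Lemma 10.** *Let $x^0,\dots,x^N$ be $R$-admissible, with $N\le\lambda n/(C_0R^2)$ and $u_k\le\lambda$ for all $k$.*

a) *All the points lie in $\mathcal Z$.*

b) *There is a set $\mathcal L$ of indices such that the numbers $\sigma_k=\rho_k\mathbf 1_{\mathcal L}(k)+7d(u_k)/\lambda$ satisfy*

$$\rho_k\le\sigma_k\le11,\qquad \sum_{k<N}|\sigma_{k+1}-\sigma_k|\le52,$$

*and such that*

$$\sum_{k\in\mathcal L,\ k<N}\rho_k\min(1,V_k)\le62. \tag{3.12}$$

*Proof.* A *block* is a maximal interval $[a,b]$ of indices of regular points. At a regular point, $|p-u|\le B/\kappa\le\beta\rho$. Let $k\in[a,b]$, and suppose that the points before $x^k$ lie in $\mathcal Z$. Summing Lemma 9, with $M\beta\le1$ and $2M\le1/(2\lambda)$, gives

$$\sum_{l=a}^{k-1}Y_l+\rho_k\le3\rho_a+\frac{u_k-u_a}{2\lambda}. \tag{3.13}$$

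If $a=0$, then $\rho_a\le1$. If $a>0$, then $x^{a-1}$ is singular, and Lemmas 5 b) and 7 give

$$\rho_a\le4R\rho_{a-1}\le d(u_{a-1})/\lambda\le1. \tag{3.14}$$

**a)** We use induction on $k$. By Lemmas 8 and 9, the backward moves of $u$ before index $k$ total at most $kC_0R^2/n\le\lambda$. Hence $|u_k|\le\lambda$. If $x^k$ is singular, then $\rho_k\le8\lambda/\beta\le1$. If it is regular, then $\rho_k\le4$ by (3.13). This proves a), and also shows that

$$\sum_{k<N}|q_k|\le3\lambda .$$

**b)** For a block $[a,b]$, let $U$ be the sum of $|q_k|$ over $\max(a-1,0)\le k<b$. Different blocks use disjoint sets of steps. Call the block *long* if $a=0$ or $d(u_{a-1})\le2U$, and let $\mathcal L$ be the union of the long blocks.

By (3.13) and (3.14), the quantity $\rho_a+\sum_{l=a}^{b-1}Y_l+\rho_b$ is at most $4+U/\lambda$ for the first block. It is at most $9U/\lambda$ for every other long block. Thus

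$$\sum_{\text{long blocks}}\Big(\rho_a+\sum_{l=a}^{b-1}Y_l+\rho_b\Big)\le31 .$$

This implies (3.12). It also bounds the total variation of $\rho_k\mathbf 1_{\mathcal L}(k)$ by $31$. Since $d$ is $1$-Lipschitz, the total variation of $7d(u_k)/\lambda$ is at most $21$.

Clearly $\sigma_k\le4+7$. It remains to check $\rho_k\le\sigma_k$ for $k\notin\mathcal L$. For a singular point, this follows from Lemma 5 b). In a block that is not long, we have $U<d(u_{a-1})/2$, so $d(u_k)\ge d(u_{a-1})/2$. Then (3.13) and (3.14) give

$$\rho_k\le\frac{3d(u_{a-1})+U}{\lambda}\le\frac{7d(u_k)}\lambda. \qquad\square$$

### 3.5. The number of iterations

**Theorem 11.** *There is an absolute constant $C$ with the following property. For all integers $R\ge2$ and $n\ge3$ with $n\ge R^C\log^2n$, there is a program $(PK)$ with $n$ variables, rational data and a two-dimensional feasible set, on which every $R$-admissible sequence satisfies*

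$$c^\top x^N\le\tfrac12\,c^\top x^0\quad\Longrightarrow\quad N\ge\frac{n}{R^C\log^2n}.$$

*Proof.* For large $C$, condition (3.1) holds, and we take the program of Section 3.1. Suppose that the objective is halved at $x^N$. We may assume $N\le\lambda n/(C_0R^2)$, since otherwise the conclusion holds.

By Lemma 10 a) and (3.4), some $u_k$ exceeds $\lambda$. Cut the sequence at the first index with $u_k\ge\lambda$, and shorten the last step so that equality holds. Shortening a step preserves admissibility. We may therefore assume that $u_N=\lambda$ and $u_k<\lambda$ for $k<N$, so that Lemma 10 applies.

For $\tau\in[0,\lambda]$, let $k(\tau)$ be the least $k\ge0$ with $u_{k+1}\ge\tau$. For $k=k(\tau)$ we have $q_k>0$ and $\tau\in[u_k,u_{k+1}]$. The function $k(\tau)$ is nondecreasing, so $\sigma(\tau)=\sigma_{k(\tau)}$ has total variation at most $52$.

We use two facts about the segment of $\Omega$ described by such a step.

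(i) Along the segment, $\rho\le4R\rho_k\le4R\sigma_k$. This follows from Lemma 7, because each $s_t$ is affine.

(ii) For every $\eta>0$, the abscissas of its points with $|\delta|\le\eta^2$ form a set of measure at most $3\eta$. Indeed, along the segment $\delta$ is a quadratic polynomial in $u$ with leading coefficient $-1$.

*Selection of the scales.* Call an interval $Q$ of some generation *high* if $\sup_Q\sigma>H|Q|$. The interval $[0,\lambda]$ is not high, since $11<H\lambda$. The maximal high intervals are disjoint. Their parents are not high, so each of them satisfies $\sup_Q\sigma\le3H|Q|$.

If a maximal high interval has $\inf_Q\sigma\le H|Q|/2$, then $\sigma$ varies by at least $H|Q|/2$ on it. Such intervals therefore have total length at most $104/H\le\lambda/4$.

The intervals of generation $J$ have total length at least $\lambda/2$. Each of them either is not high or lies in a maximal high interval. Hence one of the following two families has total length at least $\lambda/8$:

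- $\mathcal A$: the intervals of generation $J$ on which $\sigma\le3H\lambda_J$;
- $\mathcal B$: the maximal high intervals $Q$ of generation less than $J$ on which $H|Q|/2<\sigma\le3H|Q|$.

If $Q$ belongs to either family and $\tau\in Q$, then (i) gives $\rho\le G|Q|$ along the whole step $k(\tau)$.

*Case 1: the family $\mathcal A$ has length at least $\lambda/8$.* For $\tau\in\bigcup\mathcal A$, the point of step $k(\tau)$ with abscissa $\tau$ has $|\delta|\le\lambda_J^2$, by Lemma 6 a). By (ii), each step accounts for a subset of $\bigcup\mathcal A$ of measure at most $3\lambda_J$. Thus

$$N\ge\frac{\lambda}{24\lambda_J}\ge\frac{\lambda n}{24K^2\Lambda^2}. \tag{3.15}$$

*Case 2: the family $\mathcal B$ has length at least $\lambda/8$.* Let $Q\in\mathcal B$ have generation $j$, and let $I'$ be the middle third of $I_Q$. Take $\tau$ in the middle half of $I'$, and put $k=k(\tau)$. By Lemma 6 b), (ii) and (3.2),

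$$\big|[u_k,u_{k+1}]\cap I'\big|\le144G\theta_j<|I'|/4 .$$

Hence $[u_k,u_{k+1}]\subset I'$ and $q_k\le144G\theta_j$.

Let $\mathcal K$ be the set of indices obtained in this way, as $Q$ and $\tau$ vary. The corresponding steps cover the middle halves of all the intervals $I'$, so

$$\sum_{k\in\mathcal K}q_k\ge\sum_{Q\in\mathcal B}\frac{|Q|}{6\Lambda}\ge\frac{\lambda}{48\Lambda}. \tag{3.16}$$

Fix $k\in\mathcal K$, with its interval $Q$ of generation $j$. We have $\sigma_k>250\lambda_j/\lambda$ and $d(u_k)\le\lambda_j$. By the definition of $\sigma_k$, it follows that

$$k\in\mathcal L,\qquad \rho_k\ge\lambda_j\ge n\theta_j^2 .$$

The two neighbours $t,t'$ of $u_k$ are $\theta_j$ apart, so $|\Delta s_t-\Delta s_{t'}|=2\theta_jq_k$. One of them, say $t$, has $|\Delta s_t|\ge\theta_jq_k$. By Lemma 6 b), $s_t\le(49G\theta_j)^2$. With $E=4R(49G)^6$, we obtain

$$V_k\ge\frac{\rho_k}n\cdot\frac{(\Delta s_t)^2}{4Rs_t^3}\ge\frac{q_k^2}{E\theta_j^2}.$$

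The last quantity is at most $1$, because $q_k\le144G\theta_j$. Therefore $\rho_k\min(1,V_k)\ge nq_k^2/E$, and (3.12) gives

$$\sum_{k\in\mathcal K}q_k^2\le\frac{62E}n .$$

By (3.16) and the Cauchy–Schwarz inequality,

$$N\ge|\mathcal K|\ge\frac{\lambda^2n}{62\cdot48^2\,E\,\Lambda^2}. \tag{3.17}$$

Finally, $\Lambda=O(\log n)$, and $1/\lambda$, $K$ and $E$ are bounded by a fixed power of $R$. Both (3.15) and (3.17) give the stated bound. □

## 4. CONSEQUENCES FOR STEPS AND POTENTIAL FUNCTIONS

For a program $(PK)$, consider the least number of $R$-admissible iterations that halves the objective. Let $N_R(n)$ be the largest value of this number over all programs with $n$ variables. It is the worst-case complexity of the best possible admissible rule, when the rule itself costs nothing to evaluate.

**Corollary 12.** *Under the assumptions of Theorem 11,*

$$\frac{n}{R^C\log^2n}\le N_R(n)\le3n .$$

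*In particular, suppose that $R$ is fixed, or more generally that $R=n^{o(1)}$. Then no $R$-admissible rule reduces the objective by a factor $\varepsilon$ in $O(n^a\psi(\varepsilon))$ iterations on all programs, for any $a<1$ and any function $\psi$.*

*Proof.* The lower bound is Theorem 11. The upper bound follows from Remark 2 and Theorem 3, since $\log2/(1-\log2)<2.3$. For the last assertion, take $\varepsilon=1/2$. □

We turn to the analytical form of the potential. Let

$$f(x)=\Phi\Big(c^\top x,\ \prod_ix_i\Big),$$

where $\Phi$ is differentiable, $\partial_1\Phi>0$ and $\partial_2\Phi\le0$. At $x^k$, the gradient of $f$ is a positive multiple of

$$\frac{c}{c^\top x^k}-\frac{\omega_k}{n}D_k^{-1}e$$

for some $\omega_k\ge0$, which we call the *barrier weight*. The potentials of Karmarkar and of Padberg (see [5]) have $\omega_k=1$. The potential $n'\log c^\top x-\sum_i\log x_i$ has $\omega_k=n/n'$.

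**Corollary 13.** *Suppose that each iteration moves in the transformed simplex along the negative projected gradient of such a potential, which may change at every iteration. If $\omega_k\le R+1$ and $0<y_i^k\le R/n$ for all $k$ and $i$, then the lower bound of Theorem 11 applies.*

*Proof.* The Jacobian of $y\mapsto D_ky/(e^\top D_ky)$ at $e/n$ is $n\big(D_k-x^k(x^k)^\top\big)$. The gradient of the transformed potential is therefore a positive multiple of

$$\frac{D_kc}{c^\top x^k}-(1-\omega_k)x^k-\frac{\omega_k}ne .$$

The projection removes the last term. What remains is a positive multiple of $P_k$ with $z_k=(1-\omega_k)c^\top x^k$. The sequence is thus $R$-admissible. □

**Remark 14.** The case $\omega_k=0$ gives $z_k=c^\top x^k$. This is the replacement of the optimal value by the current value, in the manner of [9]. □

## 5. CONCLUSION

Among bounded steps, the short step of Schrijver is optimal for halving the objective, in the worst case, up to a factor $O(\log^2n)$. This remains true against rules that vary the step, know the whole program, or give the barrier any bounded weight. A smaller exponent requires polynomially long steps, estimates with polynomially large relative error, or a different kind of iteration.

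The result is asymptotic, and its constants are far too large to be seen on small examples. It does not cover unrestricted line searches, whose steps need not be admissible for a fixed $R$. We also leave open whether the factor $\log^2n$ can be removed, and whether the lower bound can be multiplied by $\log(1/\varepsilon)$ for all admissible sequences at once.
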